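\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\GW}{\mathsf{T}}
\newcommand{\tr}{\mathsf{t}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Leave-One-Event-Out Stability of Hawkes Processes:\\ A Sharp Efron--Stein Inequality and Generalization Bounds}
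\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much a statistic of a Hawkes process can fluctuate, given how much it changes when single events are deleted from the data. Suppose that each event directly triggers at most $\rho<1$ others on average. We prove that the variance of any statistic is at most $C_*(\rho)$ times the expected sum of its squared leave-one-event-out differences. The constant does not depend on the horizon, the dimension, the base intensities, the marks, or the shapes and tails of the triggering functions. We identify the optimal $C_*(\rho)$ exactly, through a scalar Volterra equation, and show that it has order $(1-\rho)^{-\theta}$, where $\theta\approx2.53$ solves $\Gamma(1-2/\theta)=2\Gamma(1-1/\theta)^2$. This exponent is already needed for univariate processes, and it exceeds the exponent $2$ suggested by second order statistics. We also prove an exponential version of the inequality, and deduce that mean-square stability implies generalization, without bounded increments, mixing rates or covering numbers.
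\end{abstract}

\section{Introduction}\label{sec:intro}

A multivariate Hawkes process (MHP) is a random sequence of events of $p$ types, in which each event raises the rate of later ones \citep{hawkes71}. Events of type $i$ arrive with intensity
\begin{equation}\label{eq:intensity}
\lambda_i(t)=\mu_i+\sum_{j=1}^p\ \sum_{n:\,\tau_{j,n}<t}f_{i,j}(t-\tau_{j,n}),
\end{equation}
where $\mu_i\ge0$ is a base intensity, $f_{i,j}\geq0$ is an integrable triggering function, and $\tau_{j,n}$ is the time of the $n$-th event of type $j$. In seismology, finance and the study of social networks, the data usually form a single trajectory. The reliability of an estimate must then be judged from events that depend on one another. The simplest diagnostic is to delete one event and recompute the estimate. We study what this diagnostic guarantees.

\subsection{Motivations}

\citet{yang18} estimate the triggering functions in a reproducing kernel Hilbert space (RKHS), and propose to derive generalization bounds from the stability of the estimator under a change in one arrival. They also identify the obstacle: one arrival influences the number and the times of all later ones. Their analysis conditions on the number of events and assumes a deterministic bound on the number of arrivals in every window. However, an MHP with a positive base intensity contains a Poisson process, so no such bound holds almost surely. Without it, stability estimates are random, and they are large near bursts of events.

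For independent data, the Efron--Stein inequality \citep{efron81} turns stability in mean square into a variance bound. Its analogue for a point process $N$ would read
\begin{equation}\label{eq:ES}
\Var F(N)\ \le\ C\ \E\sum_{x\in N}\big(F(N)-F(N-\delta_x)\big)^2\qquad\text{for all statistics }F.
\end{equation}
Only the event $x$ is deleted here. The events that it triggered are kept, so the sum can be computed from the data. Two questions arise. Does \eqref{eq:ES} hold for every subcritical Hawkes process, with $C$ independent of the horizon? If so, how large must $C$ be near criticality?

\subsection{Related Works}

The relevant literature falls into three groups.

\medskip\noindent{\bf Stability and concentration.} Stability implies generalization for independent samples \citep{bousquet02}, also when it holds only in $L_q$ \citep{abou19}, and for sequences with known mixing rates \citep{mohri10}. For Hawkes processes, deviation bounds are known for additive functionals \citep{reynaud07}, for martingale integrals \citep{hansen15}, and for the event count (see \citealp{wang26} for recent results). These do not cover an arbitrary estimator.

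\medskip\noindent{\bf Functional inequalities for point processes.} Poisson processes satisfy \eqref{eq:ES} with $C=1$ \citep{wu00}, and Gibbs processes satisfy it at low activity \citep{bertini02}. The closest earlier result is that of \citet{flint19}, who prove a Poincar\'e inequality for marked point processes, including some nonlinear Hawkes processes, under a smallness condition on the Papangelou intensity. One can also differentiate with respect to a Poisson measure that drives the process \citep{hillairet22}. That derivative inserts a whole cascade of events, and cannot be evaluated from the observed trajectory alone.

\medskip\noindent{\bf Constrained dynamics on trees.} Our proof uses a Markov chain that adds and deletes leaves. It is a Poisson version of the uniform model of \citet{puha00}, who bounded a critical exponent of that model from both sides by electrical network methods, leaving a gap. For a related spin model, \citet{cancrini15} bound the relaxation time between two different powers of the distance to criticality. The equation that we derive has the form of the schematic mode-coupling equations of glass physics. There, the value $1/\theta\approx0.395$ was found by formal asymptotics \citep{leutheusser84,bengtzelius84}, and \citet{goetze95} proved well-posedness and exponential decay away from critical points. \citet{perrupato22} derive such exponents for constrained spin models on trees by nonrigorous arguments. We know of no earlier proof of this exponent for a stochastic model, and of no earlier link to Hawkes processes.

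\subsection{Challenges and Our Contributions}

There are three difficulties. (i) The independent units of a Hawkes process are its clusters, which are not observed, and deleting an event from the middle of a cluster can produce a very unlikely sample. (ii) A sharp inequality must handle all functions of a cluster, and the extremal ones are not functions such as its size. (iii) Near criticality, all scales of a cluster contribute, so losing a constant factor per scale changes the exponent.

We address them as follows. (i) We delete only events without offspring. This reduces \eqref{eq:ES} to a Hardy inequality on one Galton--Watson tree, and we show that the reduction loses nothing. (ii) We show that the best Hardy constant is determined by a closed scalar equation. (iii) We rewrite this equation as an identity between areas, which obeys a comparison principle, and we construct matching barriers.

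The outcome is that the optimal constant in \eqref{eq:ES} at branching ratio $\rho$ satisfies
\[
C_*(\rho)\asymp(1-\rho)^{-\theta},\qquad \Gamma(1-2/\theta)=2\,\Gamma(1-1/\theta)^2,\qquad\theta\approx2.53 .
\]
For a given MHP with positive base intensities, \eqref{eq:ES} holds uniformly in the horizon if and only if the process is subcritical. An exponential inequality and generalization bounds follow, with the optimal dependence on $\rho$.

\subsection{Organization of This Paper}

Section \ref{sec:prelim} states the published results that we use, and Section \ref{sec:problem} defines the problem. Section \ref{sec:leaf} introduces the leaf dynamics. The main theorems are in Section \ref{sec:theory}, and Section \ref{sec:ext} treats marked and spatial processes. The appendices contain the proofs.

\subsection{Notations}

We write $\eps=1-\rho$. A configuration of events is identified with its counting measure, and $|N|$ is its total mass. Trees are finite, rooted and unordered, and are considered up to isomorphism. A leaf is a vertex without children. For a tree $\tr$, we write $|\tr|$ for its number of vertices and $\tr-\ell$ for the tree with the leaf $\ell$ deleted. Sums over $\ell$ run over leaves. The one-vertex tree is $\bullet$, and deleting its vertex gives the empty tree $\emptyset$. Convolution on $[0,\infty)$ is denoted by $*$. Unless stated otherwise, $c$, $K$ and the constants in $\calO(\cdot)$ and $\asymp$ are positive and absolute.

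\section{Preliminaries}\label{sec:prelim}

\subsection{Cluster Representation}\label{sec:cluster}

Let $\calX$ be a standard Borel space, $\mu$ a $\sigma$-finite measure on $\calX$, and $\kappa$ a kernel on $\calX$. Immigrants form a Poisson process with intensity $\mu$. Each event $x$ independently has children that form a Poisson process with intensity $\kappa(x,\cdot)$. The events of all generations together form the \emph{cluster process} $N$. By \citet{hawkes74}, the MHP \eqref{eq:intensity} on $[0,T]$, started from an empty history, is the cluster process with
\[
\calX=[0,T]\times\{1,\dots,p\},\qquad \mu(\mathrm dt,i)=\mu_i\ud t,\qquad \kappa\big((s,j),(\mathrm dt,i)\big)=f_{i,j}(t-s)\ind\{t>s\}\ud t .
\]

Let $\GW$ be a Galton--Watson tree with Poisson$(\rho)$ offspring, $0<\rho<1$, and let $\pi$ be its law. Its size has the Borel distribution $\Prob(|\GW|=n)=e^{-\rho n}(\rho n)^{n-1}/n!$. Hence
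\begin{equation}\label{eq:borel}
\frac{\Prob(|\GW|=n+1)}{\Prob(|\GW|=n)}\le\rho e^{1-\rho}\le e^{-\eps^2/2}.
\end{equation}

\begin{theorem}[\citealp{luczak04}; see also \citealp{lyons08}]\label{thm:LW}
There are random trees $\GW_1,\GW_2,\dots$ on one probability space such that $\GW_n$ has the law of $\GW$ given $|\GW|=n$, and $\GW_{n+1}$ is obtained from $\GW_n$ by adding a leaf.
\end{theorem}

\subsection{Functional Inequalities for Poisson Processes}

\begin{theorem}[\citealp{wu00,last17}]\label{thm:poisson}
Let $\Xi$ be a Poisson process with $\sigma$-finite intensity $\nu$, and put $D_\xi F=F(\Xi+\delta_\xi)-F(\Xi)$.
\begin{itemize}
\item[(i)] (Mecke formula.) For $h\ge0$, $\ \E\sum_{\xi\in\Xi}h(\xi,\Xi)=\E\int h(\xi,\Xi+\delta_\xi)\,\nu(\mathrm d\xi)$.
\item[(ii)] For square-integrable $F$, $\ \Var F\le\E\int(D_\xi F)^2\,\nu(\mathrm d\xi)$.
\item[(iii)] For bounded $F$, $\ \Ent(e^F)\le\E\int e^F\psi(D_\xi F)\,\nu(\mathrm d\xi)$, where $\psi(u)=ue^u-e^u+1$ and $\Ent(Y)=\E[Y\log Y]-\E Y\log\E Y$.
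\end{itemize}
\end{theorem}

\section{Problem Formulation}\label{sec:problem}

\begin{assumption}\label{asm:rho}
There is $\rho\in(0,1)$ such that $\kappa(x,\calX)\le\rho$ for all $x$. For an MHP, we assume $\sum_{i}\|f_{i,j}\|_{L_1}\le\rho$ for all $j$, which gives this bound for every horizon.
\end{assumption}

For $p=1$ this is the usual subcriticality condition. For $p>1$, Theorem \ref{thm:radius} covers the weaker condition on the spectral radius.

\begin{definition}\label{def:V}
Let $F$ be a measurable function on configurations, with values in a separable Hilbert space. Its \emph{leave-one-event-out sum} is
\[
V[F]=\sum_{x\in N}\|F(N)-F(N-\delta_x)\|^2 .
\]
Write $\Var F=\E\|F-\E F\|^2$. Let $C_*(\rho)$ be the smallest constant such that $\Var F\le C_*(\rho)\,\E V[F]$ for all square-integrable $F$ and all MHPs satisfying Assumption \ref{asm:rho}, in every dimension and on every horizon. Let $C_1(\rho)$ be the smallest such constant when $p=1$ and the triggering function is smooth and compactly supported.
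\end{definition}

Second order statistics suggest that these constants have order $(1-\rho)^{-2}$.

\begin{example}\label{eg:linear}
Let $N$ be a stationary univariate Hawkes process with $\|f\|_{L_1}=\rho$. For $h\in L_1\cap L_2$, the linear statistic $F=\sum_{x\in N}h(x)$ satisfies $\Var F\le(1-\rho)^{-2}\,\E V[F]$.
\end{example}

\begin{proof}[Proof of Example \ref{eg:linear}]
Let $\bar\lambda$ be the mean intensity, so that $\E V[F]=\bar\lambda\int h^2$. The spectral formula of \citet{hawkes71} gives $\Var F=\frac{\bar\lambda}{2\pi}\int|\hat h|^2|1-\hat f|^{-2}$, where hats denote Fourier transforms. Since $|\hat f|\le\rho$, Plancherel's identity gives the claim.
\end{proof}

We will see that nonlinear statistics require a strictly larger power.

\section{Leaf Dynamics of a Hawkes Cluster}\label{sec:leaf}

All functions $g$ on trees are extended by $g(\emptyset)=0$. Define
\[
\calE(g)=\E\sum_{\ell}\big(g(\GW)-g(\GW-\ell)\big)^2,\qquad \gamma(\rho)=\inf_g\frac{\calE(g)}{\E g(\GW)^2},
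\]
where the infimum is over nonzero $g$ with finite support.

\begin{definition}
The \emph{leaf dynamics} is the continuous-time Markov chain on trees in which every vertex gains a new child at rate $\rho e^{-\rho}$ and every leaf is deleted at rate $1$. It stops on reaching $\emptyset$. We write $m(t)$ for $\rho$ times the probability that the chain, started from $\pi$, has not stopped by time $t$.
\end{definition}

The time of this chain is auxiliary. It is unrelated to the time axis of the Hawkes process.

\subsection{A Closed Equation}

The subtrees below the root evolve as independent copies of the whole chain, and the root can be deleted only when all of them have vanished. This yields a closed equation for $m$.

\begin{proposition}\label{prop:leaf}
Let $0<\rho<1$ and $\gamma=\gamma(\rho)$.
\begin{itemize}
\item[(i)] The Hardy inequality $\gamma\,\E g(\GW)^2\le\calE(g)$ holds for every $g$. It remains true if the vertices carry i.i.d.\ labels on which $g$ may depend.
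\item[(ii)] We have $m(t)\le e^{-\gamma(t-t')}m(t')$ for $t\ge t'\geq0$, and $-t^{-1}\log m(t)\to\gamma$ as $t\to\infty$.
\item[(iii)] The function $m$ is continuously differentiable, with $-1\le m'<0$, $m(0)=\rho$, $m(\infty)=0$, and
\begin{equation}\label{eq:volterra}
e^{\rho}m'(t)+\int_0^te^{m(t-u)}m'(u)\ud u+\rho=0 .
\end{equation}
\end{itemize}
\end{proposition}

By Gronwall's inequality, \eqref{eq:volterra} and the initial value determine $m$, and hence $\gamma(\rho)$.

\subsection{The Critical Exponent}

Let $Q:(0,\rho]\to[0,\infty)$ be the inverse function of $m$. In Appendix \ref{app:exponent} we rewrite \eqref{eq:volterra} as
\begin{equation}\label{eq:area}
\rho-(\rho-y)e^y=\frac{e^\rho}{|Q'(y)|}+\int_y^\rho\!\!\int_y^\rho\ind\{Q(u)+Q(v)>Q(y)\}\,e^u\ud u\ud v .
\end{equation}
For $\eps\ll y\ll1$, the left-hand side is close to $y^2/2$. For $Q(y)=y^{-\theta}$, the double integral is close to $y^2$ times the area of
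\[
\Omega=\{(s,r)\in(1,\infty)^2:\ s^{-\theta}+r^{-\theta}>1\}.
\]
This explains the following definition.

\begin{definition}\label{def:theta}
Let $\theta>2$ be the number for which $\Omega$ has area $1/2$. Equivalently, $\theta$ is the unique solution in $(2,\infty)$ of $\Gamma(1-2/\theta)=2\,\Gamma(1-1/\theta)^2$. Numerically, $\theta\approx2.53$.
\end{definition}

\begin{proposition}\label{prop:exponent}
Uniformly over $0<\rho<1$, we have $\gamma(\rho)\asymp(1-\rho)^{\theta}$.
\end{proposition}

\section{Theoretical Properties}\label{sec:theory}

\subsection{Variance Bounds}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{asm:rho}, every square-integrable statistic of an MHP satisfies
\begin{equation}\label{eq:main}
\Var F\le\gamma(\rho)^{-1}\,\E V[F].
\end{equation}
This constant is optimal, even among MHPs with exponential triggering functions, and it is optimal within a factor $2$ for univariate processes:
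\[
C_*(\rho)=\gamma(\rho)^{-1},\qquad \tfrac12C_*(\rho)\le C_1(\rho)\le C_*(\rho).
\]
Consequently,
\[
C_*(\rho)\asymp C_1(\rho)\asymp(1-\rho)^{-\theta}.
\]
We also have the explicit, cruder bound $C_*(\rho)\le\big(1-\sqrt{\rho e^{1-\rho}}\big)^{-2}$.
\end{theorem}

Thus $C_*(\rho)V[F]$, which is computed from one trajectory, is in expectation an upper bound on the variance of any estimator. The familiar overdispersion factor $(1-\rho)^{-2}$ does not suffice for this purpose, and neither does any fixed multiple of it.

For a given model, the inequality holds on the whole subcritical region.

\begin{theorem}\label{thm:radius}
Fix an MHP with $\mu_i>0$ for all $i$. Inequality \eqref{eq:ES} holds on all horizons with one finite constant if and only if the matrix $[\|f_{i,j}\|_{L_1}]$ has spectral radius less than one. In that case the constant can be chosen to depend on this matrix only.
\end{theorem}

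\subsection{Concentration Bounds}

The next result is an exponential Efron--Stein inequality in the sense of \citet{boucheron03}.

\begin{theorem}\label{thm:exp}
Let Assumption \ref{asm:rho} hold, and let $F$ be a real integrable statistic that changes by at most $b$ whenever one event is deleted from any configuration. Then, for $|s|\le(1-\rho)^2/(8b)$,
\[
\E e^{s(F-\E F)}\le\E\exp\big\{K\,C_*(\rho)\,s^2\,V[F]\big\}.
\]
\end{theorem}

The bound $b$ only restricts the range of $s$. Letting $s\to0$ for bounded $F$ shows that the factor $C_*(\rho)$ has the optimal order.

\subsection{Generalization Error Bounds}

Let $\calW$ be a closed convex subset of a separable Hilbert space. Let $L(w,N)$ be a loss that is square-integrable for each $w\in\calW$, and let $R(w)=\E L(w,N)$ be its value on a fresh trajectory. The generalization error of an estimator $\hat w=\hat w(N)\in\calW$ is $\Delta=L(\hat w,N)-R(\hat w)$.

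\begin{theorem}\label{thm:gen}
Let Assumption \ref{asm:rho} hold, and suppose that $|L(w,N)-L(w',N)|\le\Lambda(N)\|w-w'\|$ with $\E\Lambda^2<\infty$. Then every square-integrable estimator satisfies
\begin{align*}
|\E\Delta|&\le2\sqrt{C_*(\rho)\,\E\Lambda^2\;\E V[\hat w]},\\
\E|\Delta|&\le2\sqrt{C_*(\rho)\,\E\Lambda^2\;\E V[\hat w]}+\sup_{w\in\calW}\sqrt{C_*(\rho)\,\E V[L(w,\cdot)]}.
\end{align*}
For every $\rho$, the first bound fails in general if the factor $2$ is replaced by a number less than $1$.
\end{theorem}

We apply this to the regularized likelihood of \citet{yang18}, without discretization. Let $\calH$ be an RKHS on $[0,z]$ whose kernel is continuous and at most $1$ on the diagonal. For $0<\mu_{\min}\le U$, let $\calW$ consist of all $w=(w_0,w_1,\dots,w_p)\in\R\times\calH^p$ with $w_0\ge\mu_{\min}$, $w_j\ge0$ and $\|w\|\le U$. Fix a type $i$ and set
\[
\lambda_w(t)=w_0+\sum_{j=1}^p\ \sum_{n:\,0<t-\tau_{j,n}\le z}w_j(t-\tau_{j,n}),\qquad
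L(w,N)=\frac1T\Big(\int_0^T\lambda_w(t)\ud t-\sum_n\log\lambda_w(\tau_{i,n})\Big).
\]

\begin{corollary}\label{cor:mle}
Let $\hat w$ minimize $L(w,N)+\frac\zeta2\|w\|^2$ over $\calW$, where $\zeta>0$ and $T\ge1$. Under Assumption \ref{asm:rho},
\[
\Var\hat w=\calO\big(\zeta^{-2}T^{-1}\big),\qquad\E|\Delta|=\calO\big((1+\zeta^{-1})T^{-1/2}\big),
\]
with constants depending only on $\rho$, $\sum_j\mu_j$, $\mu_{\min}$, $U$ and $z$.
\end{corollary}

There is no conditioning on the number of events and no bound on the increments. The true triggering functions need not lie in $\calH$, be bounded, or satisfy a tail condition.

\section{Extensions to Marked and Spatial Point Processes}\label{sec:ext}

We prove \eqref{eq:main}, Theorem \ref{thm:exp} and the two bounds of Theorem \ref{thm:gen} for every cluster process that satisfies Assumption \ref{asm:rho}. They therefore hold, with the same constants, in the following settings.

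\subsection{Multivariate Marked Hawkes Processes}

Suppose that an event of type $j$ with mark $v$ adds $f_{i,j}(\cdot,v)$ to the intensity of type $i$. Assumption \ref{asm:rho} holds if $\sum_i\int f_{i,j}(t,v)\ud t\le\rho$ for all $j$ and $v$. The triggering functions need not factorize, and the mark of a child may depend on that of its parent.

\subsection{Spatial and Stationary Hawkes Processes}

For a space-time triggering function $f$, the assumption holds if $\iint f(t,x)\ud t\ud x\le\rho$. The base intensity may vary in time and space. Taking the whole real line as the time axis covers stationary processes. If $F$ depends only on the events in an observation window, then so does $V[F]$, and the unobserved past adds no term to the bounds.

\section{Conclusion and Discussions}

We proved an Efron--Stein inequality for linear Hawkes processes in terms of deletions of single observed events, and used it to derive generalization from mean-square stability. Its optimal constant is the inverse decay rate of \eqref{eq:volterra}, and diverges at criticality with exponent $\theta\approx2.53$.

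The optimality concerns constants that are valid for all triggering functions with a given branching ratio. In our extremal examples, the genealogy can be read from the data. For a fixed shape, such as a univariate exponential triggering function, the exponent may be smaller, and we have not determined it. Our proof also relies on the cluster representation, so it does not cover inhibition or nonlinear intensities.

\newpage
\appendix

\section{Proof of Proposition \ref{prop:leaf}}\label{app:leaf}

\noindent{\bf Step 1: Reversibility.} A tree with $n$ vertices has probability $\pi(\tr)=\rho^{n-1}e^{-\rho n}/|\mathrm{Aut}(\tr)|$. Equivalently, every rooted tree on the vertex set $\{1,\dots,n\}$ has weight $\rho^{n-1}e^{-\rho n}/n!$. For $n\ge2$, deleting a leaf and renumbering in order is an $n$-to-one map from pairs (tree on $n$ vertices, leaf) onto pairs (tree on $n-1$ vertices, vertex). Hence, for $h\ge0$,
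\[
\E\Big[\ind\{\GW\ne\bullet\}\sum_\ell h(\GW-\ell,\GW)\Big]=\rho e^{-\rho}\,\E\sum_{v\in\GW}h(\GW,\GW^{+v}),
\]
where $\GW^{+v}$ has one more child at $v$. This is detailed balance. The chain does not explode, since its size is dominated by a Yule process. Let $P_t$ be its sub-Markov semigroup on nonempty trees. It is symmetric in $L_2(\pi)$, and its Dirichlet form on finitely supported functions is $\calE$.

\medskip\noindent{\bf Step 2: Proving (i).} For bounded $g$, apply the definition of $\gamma$ to $g\ind\{|\tr|\le k\}$ and let $k\to\infty$. Dominated convergence applies because $\E|\GW|<\infty$. For general $g$, clip $g$ to $[-M,M]$, which does not increase $\calE$, and let $M\to\infty$. If $g$ depends on labels, let $\bar g(\tr)$ be its $L_2$ norm over the labels of $\tr$. Then $\E\bar g^2=\E g^2$, and the triangle inequality gives $\calE(\bar g)\le\calE(g)$.

\medskip\noindent{\bf Step 3: Proving (ii).} Let $P_t^{(k)}$ be the semigroup killed on leaving the finite set $\{1\le|\tr|\le k\}$, and let $\gamma_k$ be the smallest eigenvalue of its negative generator. Then $\gamma_k\downarrow\gamma$, and $P^{(k)}_t\uparrow P_t$ entrywise. Thus $\|P_t\|\le e^{-\gamma t}$. Since $m(t)=\rho\langle1,P_t1\rangle=\rho\|P_{t/2}1\|^2$, the first claim follows. If $g_k$ is an eigenvector for $\gamma_k$ with $|g_k|\le1$, then
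\[
m(t)\ge\rho\langle g_k,P_t^{(k)}g_k\rangle=\rho\|g_k\|^2e^{-\gamma_kt}.
\]
Together these bounds give the limit.

\medskip\noindent{\bf Step 4: Proving (iii).} Let $G(t)=P_t1(\bullet)$ be the survival probability from one vertex. It is continuous, positive and nonincreasing. The chain stops only from $\bullet$, at rate $1$. By reversibility,
\begin{equation}\label{eq:mG}
m'(t)=-\rho\sum_\tr\pi(\tr)P_t(\tr,\bullet)=-\rho\,\pi(\bullet)G(t)=-\rho e^{-\rho}G(t).
\end{equation}
In particular $m'$ is continuous and $-1\le m'<0$.

Now start from $\bullet$ and make the root immortal. Its children arrive at rate $\rho e^{-\rho}$, and their subtrees evolve as independent copies of the chain started from $\bullet$. As in an $M/G/\infty$ queue, the number of children present at time $t$ is Poisson with mean $\rho e^{-\rho}\int_0^tG=\rho-m(t)$. So the root is childless with probability $e^{m(t)-\rho}$.

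Attach an independent rate-one Poisson clock to the root, and call a ring effective if the root is childless at that time. The original chain stops at the first effective ring. Effective rings have mean density $e^{m(u)-\rho}$, and after each of them the process restarts from $\bullet$. Decomposing according to the last effective ring in $[0,t]$, if there is one, we obtain
\[
1=G(t)+\int_0^te^{m(u)-\rho}G(t-u)\ud u .
\]
By \eqref{eq:mG}, this is \eqref{eq:volterra}.

Finally, $G$ is monotone and integrable, so $m'(t)\to0$. Letting $t\to\infty$ in \eqref{eq:volterra} gives $W(m(\infty))=0$, where
\begin{equation}\label{eq:W}
W(y):=\rho-(\rho-y)e^y=\int_0^yue^u\ud u+\eps(e^y-1).
\end{equation}
Since $W>0$ on $(0,\rho]$, we have $m(\infty)=0$. \qed

\section{Proof of Proposition \ref{prop:exponent}}\label{app:exponent}

\noindent{\bf Outline of the proof.} Step 1 establishes \eqref{eq:area} and a comparison principle. Steps 2 and 3 show that, for absolute constants $K$, $L\geq1$ and $c$,
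\begin{align}
Q(y)&\le Ky^{-\theta}&&\text{for }0<y\le\rho,\label{eq:Qup}\\
Q(L\eps)&\ge c\,\eps^{-\theta}&&\text{if }L\eps\le1/4.\label{eq:Qlow}
\end{align}
Steps 4 and 5 turn these into bounds on $\gamma$. We use throughout that, by \eqref{eq:W} and $e^u\le1+2u$ on $[0,1]$,
\begin{equation}\label{eq:Wbounds}
y^2/2\le W(y)\le y^2/2+y^3+2\eps y .
\end{equation}

\medskip\noindent{\bf Step 0: The region $\Omega$.} For the moment let $\theta>2$ be arbitrary, and put $a=1/\theta$. The section of $\Omega$ at $s$ has length $(1-s^{-\theta})^{-a}-1$. Substituting $x=s^{-\theta}$ and using the analytic continuation of the Beta integral,
\[
|\Omega|=a\int_0^1x^{-a-1}\big((1-x)^{-a}-1\big)\ud x=1+a\,\frac{\Gamma(-a)\Gamma(1-a)}{\Gamma(1-2a)}=1-\frac{\Gamma(1-a)^2}{\Gamma(1-2a)}.
\]
This decreases strictly from $1$ to $0$ as $\theta$ runs over $(2,\infty)$, which justifies Definition \ref{def:theta}. From now on $|\Omega|=1/2$. The sections have length $\calO(s^{-\theta})$ for $s\geq2$, so
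\begin{equation}\label{eq:moment}
\iint_\Omega s\ud s\ud r<\infty,\qquad|\Omega\setminus(1,R)^2|=\calO(1/R).
\end{equation}

For a function $g$ on $(1,\infty)$, let $\Omega(g)=\{(s,r)\in(1,\infty)^2:g(s)+g(r)>1\}$. Put $c_0=3^{-\theta}/(2\theta)$. For $0\le\eta\le1$, the following hold.
\begin{itemize}
\item[(a)] If $g(s)\le s^{-\theta}$ everywhere and $g(s)\le e^{-\eta}s^{-\theta}$ on $[2,3]$, then $\Omega(g)\subset\Omega$ and $|\Omega(g)|\le1/2-c_0\eta$.
\item[(b)] If $g(s)\ge s^{-\theta}$ everywhere and $g(s)\ge e^{\eta}s^{-\theta}$ on $[2,3]$, then $\Omega(g)\supset\Omega$ and $|(\Omega(g)\setminus\Omega)\cap(1,3]^2|\ge c_0\eta$.
\end{itemize}
Indeed, for $s\in[2,3]$, the section of $\Omega(g)$ is contained in, respectively contains, the interval from $1$ to $(1-e^{\mp\eta}s^{-\theta})^{-a}<3$. The map $x\mapsto(1-x)^{-a}$ has derivative at least $a$, and $|e^{\mp\eta}-1|\ge\eta/2$.

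\medskip\noindent{\bf Step 1: The area identity and comparison.} Put $t=Q(y)$. The substitution $v=m(u)$ gives
\[
\int_0^te^{m(t-u)}|m'(u)|\ud u=\int_y^\rho e^{m(t-Q(v))}\ud v .
\]
Here $m(t-Q(v))\in[y,\rho]$, and $u<m(t-Q(v))$ if and only if $Q(u)+Q(v)>t$. Therefore
\[
e^{m(t-Q(v))}=e^y+\int_y^\rho\ind\{Q(u)+Q(v)>t\}e^u\ud u .
\]
Inserting this into \eqref{eq:volterra} proves \eqref{eq:area}.

Let $S>0$ be continuously differentiable with $S'<0$. Suppose that $y$ maximizes $Q/S$ over an interval $[y',\rho]$ with $y'<\rho$, and let $M>0$ be the maximum. Then $y<\rho$, and $Q\le MS$ on $[y,\rho]$ with equality at $y$. Hence $|Q'(y)|\ge M|S'(y)|$, and $Q(u)+Q(v)>Q(y)$ implies $S(u)+S(v)>S(y)$ for $u,v\in[y,\rho]$. By \eqref{eq:area} and \eqref{eq:Wbounds},
\begin{equation}\label{eq:compare}
\frac{y^2}2\le\frac{e}{M|S'(y)|}+\int_y^1\!\!\int_y^1\ind\{S(u)+S(v)>S(y)\}e^u\ud u\ud v .
\end{equation}

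\medskip\noindent{\bf Step 2: Proving \eqref{eq:Qup}.} Take $S(y)=y^{-\theta}e^{-\sqrt y}$. The function
\[
g(s)=S(ys)/S(y)=s^{-\theta}e^{-\sqrt y(\sqrt s-1)}
\]
satisfies (a) with $\eta=0.4\sqrt y$. By $e^u\le1+2u$ and \eqref{eq:moment}, the double integral in \eqref{eq:compare} is at most $y^2(1/2-0.4c_0\sqrt y+\calO(y))$. If $M\ge1$, the other term on the right is $\calO(y^{\theta+1})=\calO(y^3)$. So there is an absolute $y_0>0$ such that \eqref{eq:compare} fails whenever $M\ge1$ and $y\le y_0$. As $y'$ is arbitrary, $Q/S$ is bounded on $(0,\rho]$ by the larger of $1$ and its supremum over $y_0\le y\le\rho$.

It remains to bound $Q(y_0)$ uniformly over $\rho>y_0$. Apply \eqref{eq:compare} with $y'=y_0$ and $S(y)=e^{-Jy}$. The set $\{u,v>0:e^{-u}+e^{-v}>1\}$ has area $\sum_{k\ge1} k^{-2}<2$, so
\[
\frac{y_0^2}2\le\frac{e^{1+J}}{MJ}+\frac{2e}{J^2}.
\]
Choose $J$ so that the last term is at most $y_0^2/4$. Then $Q(y_0)\le M\le4e^{1+J}/(Jy_0^2)$, which proves \eqref{eq:Qup}.

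\medskip\noindent{\bf Step 3: Proving \eqref{eq:Qlow}.} Set $L=5/c_0$ and suppose $L\eps\le1/4$, so that $\rho\ge1/2$. Take
\[
S(y)=y^{-\theta}\exp\big(\sqrt y-L\eps/y\big),
\]
and let $y$ minimize $Q/S$ over $[L\eps,1/4]$. For $u,v\in[y,1/4]$, the inequality $S(u)+S(v)>S(y)$ implies $Q(u)+Q(v)>Q(y)$. The function
\[
g(s)=S(ys)/S(y)=s^{-\theta}\exp\Big\{\sqrt y(\sqrt s-1)+\frac{L\eps}y\Big(1-\frac1s\Big)\Big\}
\]
satisfies (b) with $\eta=0.4(\sqrt y+L\eps/y)\le1$.

Suppose $y\le1/12$. In \eqref{eq:area}, drop the derivative term, restrict the integral to $[y,1/4]^2$, and use $e^u\geq1$. With \eqref{eq:Wbounds} and \eqref{eq:moment}, this gives
\[
\frac12+y+\frac{2\eps}y\ \ge\ \frac{W(y)}{y^2}\ \ge\ \frac12+0.4c_0\sqrt y+\frac{2\eps}y-\calO(y).
\]
Hence, in all cases, $y\ge y_1$ for an absolute $y_1>0$. Since $|m'|\le1$, we have $Q(y)\ge\rho-1/4\ge1/4$. Also $S(y)\le ey_1^{-\theta}$. So the minimum of $Q/S$ is at least $y_1^\theta/(4e)$. Evaluating at $L\eps$, where $S\ge(L\eps)^{-\theta}/e$, proves \eqref{eq:Qlow}.

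\medskip\noindent{\bf Step 4: Lower bound on $\gamma$.} By \eqref{eq:Qup}, $m(t)\le(K/t)^{1/\theta}$. Let $t_0=K(4/\eps)^\theta$, so that $m(t_0)\le\eps/4$. Since $\theta>2$,
\[
B:=e+e\int_0^{t_0}m(t)^2\ud t=\calO(\eps^{2-\theta}).
\]
Put $Z_*=4B/\eps$ and $r=\min\{1/t_0,\ \eps/(2Z_*)\}$. Then $r\ge c\,\eps^\theta$. Equation \eqref{eq:volterra} can be written as
\begin{equation}\label{eq:positive}
m=e^\rho|m'|+(e^m-1)*|m'| .
\end{equation}
Let $Z(t)=\int_0^te^{ru}m(u)\ud u$. Integration by parts gives $\int_0^te^{ru}|m'(u)|\ud u\le\rho+rZ(t)$. Multiply \eqref{eq:positive} by $e^{ru}$, integrate over $[0,t]$, and use $e^m-1\le m+m^2$. We obtain
\begin{align*}
Z(t)&\le\Big(e^\rho+\int_0^te^{ru}\big(m(u)+m(u)^2\big)\ud u\Big)\big(\rho+rZ(t)\big)\\
&\le\Big(B+\Big(1+\frac\eps4\Big)Z(t)\Big)\big(\rho+rZ(t)\big).
\end{align*}
If $Z(t)=Z_*$, the right-hand side is at most $(1+\eps/2)(1-\eps/2)Z_*<Z_*$, which is impossible. Since $Z$ is continuous and $Z(0)=0$, it is bounded. Proposition \ref{prop:leaf}(ii) now gives $\gamma\ge r\ge c\,\eps^\theta$.

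\medskip\noindent{\bf Step 5: Upper bound on $\gamma$.} By \eqref{eq:Qup} and \eqref{eq:Qlow}, there is an absolute $M>1$ such that $Q(ML\eps)\le Q(L\eps)/2$ whenever $ML\eps\le1/4$. Apply Proposition \ref{prop:leaf}(ii) with $t=Q(L\eps)$ and $t'=Q(ML\eps)$. It gives $1/M\le e^{-\gamma Q(L\eps)/2}$, so $\gamma=\calO(\eps^\theta)$. If $ML\eps>1/4$, it suffices to note that $\gamma\le e^{-\rho}\le1$, by Proposition \ref{prop:leaf}(i) with $g=1$ on nonempty trees. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\noindent{\bf Step 1: Proving \eqref{eq:main}.} By summing over coordinates, we may assume that $F$ is real. Add a point $\partial$ to $\calX$. Choose a measurable map $\chi$ such that $\chi(\partial,\cdot)=\partial$ and, for $U$ uniform on $[0,1]$, $\chi(x,U)$ has law
\[
\kappa(x,\cdot)/\rho+\big(1-\kappa(x,\calX)/\rho\big)\delta_\partial .
\]
Give the vertices of $\GW$ i.i.d.\ uniform labels. Let $\Xi$ be a Poisson process of pairs $\xi=(x,\tr)$, whose intensity $\nu$ is the product of $\mu$ and the law of the labeled tree. For each pair, place the root at $x$, and place a child with label $U$ of a vertex located at $x'$ at $\chi(x',U)$. By Poisson thinning, the vertices placed in $\calX$ form the cluster process $N$. Deleting a leaf from one tree either deletes exactly one event of $N$, or leaves $N$ unchanged if the leaf is at $\partial$.

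Fix $\Xi$ and $x$, and put $g(\tr)=D_{(x,\tr)}F$. This agrees with the convention $g(\emptyset)=0$. Theorem \ref{thm:poisson}(ii), Proposition \ref{prop:leaf}(i) and the Mecke formula give, in this order,
\begin{align*}
\Var F&\le\E\int(D_\xi F)^2\nu(\mathrm d\xi)\\
&\le\frac1\gamma\,\E\int\sum_\ell\big(F(\Xi+\delta_{(x,\tr)})-F(\Xi+\delta_{(x,\tr-\ell)})\big)^2\nu(\mathrm dx,\mathrm d\tr)\le\frac1\gamma\,\E V[F].
\end{align*}
Hence $C_1(\rho)\le C_*(\rho)\le1/\gamma$.

\medskip\noindent{\bf Step 2: Reduction of the lower bounds to one cluster.} Fix the triggering functions and the horizon $T$, and let only one type have a positive base intensity, equal to $\alpha/T$. The number of immigrants is then Poisson$(\alpha)$. Let $N^\circ$ be the cluster of one immigrant with a uniform arrival time, restricted to $[0,T]$. Let $F$ be bounded and vanish on the empty configuration. Since $V[F]\le4\|F\|_\infty^2|N|$, as $\alpha\to0$ we have
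\[
\Var F=\alpha\,\E F(N^\circ)^2+o(\alpha),\qquad\E V[F]=\alpha\,\E V[F](N^\circ)+o(\alpha).
\]
So any constant $C$ that is valid for all $\alpha$ satisfies
\begin{equation}\label{eq:onecluster}
\E F(N^\circ)^2\le C\,\E V[F](N^\circ).
\end{equation}

In both constructions below, $N^\circ$ is built from $\GW$, with an independent uniform letter from $\{1,\dots,q\}$ on each edge. Call the cluster \emph{good} if $\GW$ has depth at most $d$, all its letters are distinct, and all its events occur before $T$. The probability of this tends to one if we let $T\to\infty$, then $q\to\infty$, then $d\to\infty$. For a bounded function $g$ on trees, we will construct $F$ with $|F|\le\|g\|_\infty$ such that, on good clusters,
\begin{equation}\label{eq:good}
F(N^\circ)=g(\GW),\qquad V[F](N^\circ)=\sum_\ell\big(g(\GW)-g(\GW-\ell)\big)^2 .
\end{equation}
As $|N^\circ|\le|\GW|$ and $\E|\GW|<\infty$, passing to the limit in \eqref{eq:onecluster} then gives
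\begin{equation}\label{eq:transfer}
\E g(\GW)^2\le C\,\calE(g).
\end{equation}

\medskip\noindent{\bf Step 3: Multivariate processes.} Let the types be the words of length at most $d$ over $\{1,\dots,q\}$. Immigrants have the empty word as their type. A word of length less than $d$ excites each of its $q$ one-letter extensions through the triggering function $(\rho/q)e^{-t}$, and there are no other interactions. For a configuration, the prefixes of the types that occur form a tree, and we let $F$ be the value of $g$ on this tree.

For a good cluster this tree is $\GW$. Deleting an event that has children does not change it, and deleting a leaf $\ell$ changes it to $\GW-\ell$. So \eqref{eq:good} holds. Thus \eqref{eq:transfer} holds for all bounded $g$, and $C_*(\rho)\ge1/\gamma$.

\medskip\noindent{\bf Step 4: Univariate processes.} Let $f=(\rho/q)\sum_{i=1}^q\phi_i$, where $\phi_i$ is a smooth probability density supported within $1/(4d)$ of $3^i$. An edge with letter $i$ has a delay drawn from $\phi_i$. Call a nonempty finite subset of $\R$ \emph{admissible} if it is contained in the set of event times of some tree of depth at most $d$, with distinct letters and with delays in the corresponding supports.

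The difference of two points of an admissible set is within $1/2$ of a sum $\sum_ik_i3^i$ with $k_i\in\{-1,0,1\}$, and it determines the $k_i$. The numbers of coefficients equal to $1$ and to $-1$ are the distances from the two points to their last common ancestor. So the set determines the relative depths of its points and of all their pairwise last common ancestors. It therefore determines the subtree that it spans, rooted at the last common ancestor of all its points. Let $F$ be the value of $g$ on this subtree, and let $F=0$ on configurations that are not admissible.

In a good cluster, deleting a leaf $\ell$ gives the spanned subtree $\GW-\ell$. Deleting any other event leaves the spanned subtree unchanged, unless that event is a root with exactly one child. Hence \eqref{eq:good} and \eqref{eq:transfer} hold, with $C=C_1(\rho)$, for every bounded $g$ that is invariant under deletion of such a root. By clipping, \eqref{eq:transfer} also holds for unbounded invariant $g$.

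Let $h\neq0$ be a finitely supported function on trees, and let $\tr_u$ be the subtree rooted at the vertex $u$. Define
\[
g(\tr)=\Big(\sum_{(u,u')}h(\tr_u)^2h(\tr_{u'})^2\Big)^{1/2},
\]
where the sum is over ordered pairs of distinct siblings. This function is invariant. The expected number of such pairs in $\GW$ is $\rho^2/\eps$, and the subtrees at a pair are independent copies of $\GW$. A leaf belongs to at most one of these two subtrees. The triangle inequality for the Euclidean norm therefore gives
\[
\E g(\GW)^2=\frac{\rho^2}\eps\big(\E h(\GW)^2\big)^2,\qquad\calE(g)\le\frac{2\rho^2}\eps\,\E h(\GW)^2\;\calE(h).
\]
So $\E h(\GW)^2\le2C_1(\rho)\calE(h)$, and $C_1(\rho)\ge1/(2\gamma)$. The order $(1-\rho)^{-\theta}$ now follows from Proposition \ref{prop:exponent}.

\medskip\noindent{\bf Step 5: The explicit bound.} Take the trees of Theorem \ref{thm:LW}, put $\GW_0=\emptyset$, and let $\sigma$ be an independent copy of $|\GW|$. Then $\GW_\sigma$ has law $\pi$. For finitely supported $g$, \eqref{eq:borel} gives $\E g(\GW_{\sigma-1})^2\le\rho e^{1-\rho}\,\E g(\GW_\sigma)^2$. Also $\E(g(\GW_\sigma)-g(\GW_{\sigma-1}))^2\le\calE(g)$. The triangle inequality in $L_2$ gives $\sqrt\gamma\ge1-\sqrt{\rho e^{1-\rho}}$. \qed

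\section{Proof of Theorem \ref{thm:radius}}

Let $A_{ij}=\|f_{j,i}\|_{L_1}$ be the mean number of type-$j$ children of a type-$i$ event, and let $a_i=\sum_jA_{ij}$.

\medskip\noindent{\bf Step 1: Sufficiency.} Suppose that $A$ has spectral radius less than one. Let $\pi_i$ be the law of the multitype Poisson Galton--Watson tree with mean matrix $A$ and a root of type $i$. Its expected size is finite. Let each type-$i$ vertex gain a type-$j$ child at rate $A_{ij}e^{-a_j}$, and let each leaf be deleted at rate $1$. A typed tree on $\{1,\dots,n\}$ has weight $1/n!$ times a factor $A_{ij}$ for each edge and a factor $e^{-a_i}$ for each vertex. So the counting argument of Appendix \ref{app:leaf} shows that the chain is reversible for $\pi_i$.

Let $\varphi_i(t)$ be its survival probability from $\pi_i$. As in Steps 2 and 3 of Appendix \ref{app:leaf}, the Hardy inequality holds for $\pi_i$ with $\gamma$ replaced by $\gamma^{(i)}=\lim_t-t^{-1}\log\varphi_i(t)$. Step 1 of Appendix \ref{app:main}, with labels that encode the delays and with events after $T$ discarded, gives \eqref{eq:ES} with $C=1/\min_i\gamma^{(i)}$. This depends on $A$ only. It remains to show that each $\gamma^{(i)}$ is positive.

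Put $m_i=\sum_jA_{ij}\varphi_j$, and let $G_i$ be the survival probability from a single type-$i$ vertex. As in Step 4 of Appendix \ref{app:leaf}, $\varphi_i'=-e^{-a_i}G_i$, an immortal root is childless with probability $e^{m_i-a_i}$, and $G_i+e^{m_i-a_i}*G_i=1$. Equivalently,
\[
\varphi_i=e^{a_i}|\varphi_i'|+(e^{m_i}-1)*|\varphi_i'| .
\]
Letting $t\to\infty$ gives $\varphi_i(\infty)=1-e^{-m_i(\infty)}\le(A\varphi(\infty))_i$. Iterating this, we get $\varphi(\infty)=0$.

Choose $\rho'<1$ larger than the spectral radius, and set $v=\sum_{k\geq0}(A/\rho')^k\mathbf 1$. Then $v_i\ge1$ and $Av\le\rho'v$. Choose $\eta>0$ with $(1+\eta)\rho'<1$, and then $t_0\geq 1$ such that $e^{m_i}-1\le(1+\eta)m_i$ on $[t_0,\infty)$ for all $i$. For $0<r\le1/t_0$, let $Z_i(t)=\int_0^te^{ru}\varphi_i(u)\ud u$. As in Step 4 of Appendix \ref{app:exponent},
\[
Z_i(t)\le\big(B+(1+\eta)(AZ(t))_i\big)\big(1+rZ_i(t)\big),
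\]
with $B$ independent of $r$ and $t$. If $\max_iZ_i(t)/v_i$ takes the value $Z_*$, it follows that
\[
Z_*\le\big(B+(1+\eta)\rho'Z_*\big)\big(1+rZ_*\max_iv_i\big).
\]
This is false if we take $Z_*$ large and then $r$ small. By continuity, every $Z_i$ is then bounded, so $\gamma^{(i)}\ge r>0$.

\medskip\noindent{\bf Step 2: Necessity.} On a finite horizon, $\E|N|<\infty$. Applying \eqref{eq:ES} to $\min\{|N|,M\}$ and letting $M\to\infty$ gives $\Var|N|\le C\,\E|N|$. The variable $|N|$ is compound Poisson, with $T\sum_i\mu_i$ clusters on average. By the Cauchy--Schwarz inequality, $\Var|N|\ge(\E|N|)^2/(T\sum_i\mu_i)$. Hence $C\sum_i\mu_i\ge\E|N|/T$. As $T\to\infty$, the right-hand side tends to $\sum_i\mu_i\sum_{k\ge0}(A^k\mathbf 1)_i$ by monotone convergence. This sum is finite only if the spectral radius is less than one. \qed

\section{Proof of Theorem \ref{thm:exp}}

Following the idea of \citet{bobkov97}, we first obtain an entropy inequality for functions with small increments. We then conclude as in \citet{boucheron03}.

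\medskip\noindent{\bf Step 1: One cluster.} Put $\beta=\eps^2/8$. Let $g$ be a function on labeled trees with $g(\emptyset)=0$ and $|g(\tr)-g(\tr-\ell)|\le\beta$ always. We claim that
\begin{equation}\label{eq:psi}
\E\psi(g(\GW))\le K_1\,\E\min\{g(\GW)^2,1\}
\end{equation}
for an absolute $K_1$. Note that $\psi(u)\le\frac12u^2e^{|u|}\le e^{2|u|}$.

Write $\GW=\GW_\sigma$ as in Step 5 of Appendix \ref{app:main}, give each added vertex an independent label, and condition on the labeled sequence $(\GW_n)$. Let $n_0$ be the first $n$ with $|g(\GW_n)|\ge1$, or $\infty$ if there is none. On $\{\sigma<n_0\}$ we have $\psi(g)\le2\min\{g^2,1\}$.

If $n_0<\infty$, split $\{n_0,n_0+1,\dots\}$ into consecutive blocks $I_0,I_1,\dots$ of length $J=\lceil1/(2\beta)\rceil$, so that $1/2\le J\beta\le1$. On $I_0$ we have $|g(\GW_n)|\ge1/2$. On $I_k$ we have $|g(\GW_n)|\le2+kJ\beta$. By \eqref{eq:borel}, $\Prob(\sigma\in I_k)\le e^{-4kJ\beta}\,\Prob(\sigma\in I_0)$. Therefore, still conditionally,
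\[
\E\big[\psi(g)\ind\{\sigma\ge n_0\}\big]\le\Prob(\sigma\in I_0)\sum_{k\ge0}e^{4-2kJ\beta}\le\frac{4e^4}{1-e^{-1}}\,\E\min\{g^2,1\}.
\]
This proves \eqref{eq:psi}.

Now apply Proposition \ref{prop:leaf}(i) to $\min\{|g|,1\}$. Its leaf differences are bounded in absolute value by those of $g$, and they vanish when $|g(\tr)|>2$. With $C'=e^2K_1C_*(\rho)$, we obtain
\begin{equation}\label{eq:psi2}
\E\psi(g(\GW))\le C'\,\E\Big[e^{g(\GW)}\sum_\ell\big(g(\GW)-g(\GW-\ell)\big)^2\Big].
\end{equation}

\medskip\noindent{\bf Step 2: The whole process.} By symmetry, let $s>0$. Suppose first that $F$ is bounded, and let $0<u\le s$. Apply \eqref{eq:psi2} to $g(\tr)=uD_{(x,\tr)}F$. Theorem \ref{thm:poisson}(iii) and the Mecke formula give
\[
\Ent(e^{uF})\le C'u^2\,\E\big[e^{uF}V[F]\big].
\]
Put $Y=2C's^2V[F]$, and assume $\E e^Y<\infty$, since otherwise there is nothing to prove. The variational formula for entropy gives $\E[e^{uF}Y]\le\Ent(e^{uF})+\E e^{uF}\log\E e^Y$. Since $u^2/(2s^2)\le1/2$, the two inequalities imply
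\[
\frac{\mathrm d}{\mathrm du}\Big(\frac1u\log\E e^{uF}\Big)=\frac{\Ent(e^{uF})}{u^2\,\E e^{uF}}\le\frac1{s^2}\log\E e^Y .
\]
Integrating over $(0,s]$ gives $\E e^{s(F-\E F)}\le\E e^Y$. For unbounded $F$, clip $F$, which increases neither $b$ nor $V[F]$, and use Fatou's lemma. \qed

\section{Proof of Theorem \ref{thm:gen}}

Let $\bar w=\E\hat w$, which lies in $\calW$. The risk $R$ is Lipschitz with constant $\E\Lambda$, so
\[
\big|\Delta-\big(L(\bar w,N)-R(\bar w)\big)\big|\le(\Lambda+\E\Lambda)\,\|\hat w-\bar w\| .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:main}, the right-hand side has expectation at most $2\sqrt{C_*(\rho)\,\E\Lambda^2\,\E V[\hat w]}$. The variable $L(\bar w,N)-R(\bar w)$ has mean zero and variance at most $C_*(\rho)\E V[L(\bar w,\cdot)]$. Both bounds follow.

For sharpness, choose an MHP and a centered real $F$ for which $\Var F/\E V[F]$ is close to $C_*(\rho)$. Take $\calW=\R$, $L(w,N)=wF(N)$ and $\hat w=F$. Then $\Lambda=|F|$ and $\E\Delta=\E\Lambda^2=\Var F$. So $\E\Delta/\sqrt{C_*(\rho)\,\E\Lambda^2\,\E V[\hat w]}$ can be made arbitrarily close to one. \qed

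\subsection{Proof of Corollary \ref{cor:mle}}

Constants in this proof may depend on the quantities listed in the corollary. For an event $x$, let $n_x$ be the number of events within time $z$ of $x$, including $x$.

We first bound moments. For an interval $I$, the number $N(I)$ of events in $I$ is a sum over a Poisson process of clusters. Its $k$-th cumulant is the integral of the $k$-th power of the number of events that one cluster has in $I$. Bound $k-1$ of the factors by $|\GW|$, and integrate the last one over the arrival time of the immigrant. This shows that the cumulant is at most $|I|\sum_j\mu_j\,\E|\GW|^k$, which is finite by \eqref{eq:borel}. Covering $[0,T]$ by unit intervals, each enlarged by $z$ on both sides, we obtain
\[
\E\sum_xn_x^4=\calO(T),\qquad\E\Big(\sum_xn_x\Big)^2=\calO(T^2).
\]

By the reproducing property, $\lambda_w(t)=\langle w,\Phi_t\rangle$ with $\|\Phi_t\|\le1+N([t-z,t))$. Therefore
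\[
\nabla L(w,N)=\frac1T\Big(\int_0^T\Phi_t\ud t-\sum_n\frac{\Phi_{\tau_{i,n}}}{\lambda_w(\tau_{i,n})}\Big).
\]
We may thus take $\Lambda=1+T^{-1}\big(z|N|+\mu_{\min}^{-1}\sum_xn_x\big)$, and $\E\Lambda^2=\calO(1)$.

Deleting $x$ changes $\int\Phi_t\ud t$ by at most $z$ in norm. It changes or removes at most $n_x$ terms of the sum over $n$. For each of these terms, before and after the deletion, $\|\Phi\|\le n_x$ and $\mu_{\min}\le\lambda_w\le Un_x$. So both $L$ and $\nabla L$ change by $\calO(n_x^2/T)$, uniformly over $\calW$. Both regularized objectives are $\zeta$-strongly convex on $\calW$, so their minimizers differ by $\calO(n_x^2/(\zeta T))$. Hence
\[
\E V[\hat w]=\calO(\zeta^{-2}T^{-1}),\qquad\sup_{w\in\calW}\E V[L(w,\cdot)]=\calO(T^{-1}).
\]
Theorems \ref{thm:main} and \ref{thm:gen} complete the proof. \qed

\end{document}
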